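# Worst-Case Energy and Complexity of Hypergraph Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we study the cost of controlling undirected, unweighted $k$-uniform hypergraphs that satisfy the Kalman-rank-like condition of Chen, Surana, Bloch and Rajapakse. For every fixed even $k\ge 6$, we show that the worst-case control energy on $n$ nodes is $2^{2^{\Theta(n)}}$, whereas it is at most singly exponential for graphs. The lower bound is attained by hypergraphs that need only $k-1$ control nodes, wherever these nodes are placed. For every fixed even $k\ge4$, we show that the SVD-based rank test requires a doubly exponentially small tolerance in the worst case, and that the exact test is equivalent to polynomial identity testing. The order of the worst-case energy for $k=4$ remains open.

## I. Introduction

Rank conditions tell us whether a network can be steered from a few nodes [1], but they do not tell us the cost. For linear networks, the difference is well understood. The control energy can grow exponentially in the number of nodes per input [2], [3], and an ill-conditioned Gramian can make a controllable network impossible to steer numerically [4]. Nevertheless, for a controllable unweighted graph, the energy is at most exponential in a polynomial of the number of nodes, and controllability can be decided exactly in polynomial time.

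Chen *et al.* [5] extended network controllability to $k$-uniform hypergraphs through the adjacency tensor. Using a theorem of Jurdjevic and Kupka [6], they obtained a rank condition for even $k$, and evaluated it by repeated singular value decompositions (SVD). They also suggested that the minimum number of control nodes (MCN) reflects the effort of control. Later work treats temporal hypergraphs [7] and accelerates the test by tensor decompositions [8]. Recently, Pickard *et al.* [9] pointed to the numerical limitations of the test, and showed that controllability survives sufficiently small perturbations, without estimating their size. We know of no earlier worst-case bounds on the energy or the precision in this model.

The closest complexity results come from automata theory. Equivalence and minimization of weighted tree automata, which involve subspaces generated by multilinear maps, are as hard as polynomial identity testing [10], [11]. These reductions use directed tensors, so that information flows only forward.

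Undirected hypergraphs present two obstacles. First, a hyperedge acts on all of its nodes, so each stage of a computation disturbs the previous stage. Second, the Jacobian of the dynamics is symmetric with zero trace. It has an unstable direction whenever it is nonzero, and an instability can amplify a very weak coupling. We remove the first obstacle with norm-preserving cubic maps, adapted from Grover's fixed-point quantum search [12]. For $k\ge6$, we remove the second by confining the instabilities to a prescribed subspace. Our contributions are listed below.

- For even $k\ge6$, large $n$ and $k-1\le s\le n/\log n$, we construct a hypergraph with $n$ nodes and MCN $k-1$ for which every choice of $s$ control nodes requires energy at least $2^{2^{cn/s}}$.
- For even $k$, we prove that energy $2^{2^{Cn}}$ suffices whenever the rank condition holds.
- For even $k\ge4$, we prove that the largest tolerance with which the SVD test of [5] is always correct has order $2^{-2^{\Theta(n)}}$.
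- For even $k\ge4$, we prove that deciding uncontrollability is equivalent to polynomial identity testing. Thus, a deterministic polynomial-time test would imply new circuit lower bounds.

Section II fixes the notation, and Section III gives the construction behind all three lower bounds. We treat the energy in Section IV and the rank test in Section V. Section VI discusses the limits of the results, and Section VII concludes.

## II. Preliminaries

### A. Hypergraph Dynamics

Unless stated otherwise, $k\ge4$ is a fixed even integer. Hypergraphs are $k$-uniform, undirected and unweighted, without repeated hyperedges, and have $n\ge k$ nodes. The positive constants $c$ and $C$ depend only on $k$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $e_v$ for a standard basis vector. A *form* is a homogeneous polynomial.

To a hypergraph $\mathsf G$ with hyperedge set $E$, we associate the form $F(x)=\sum_{e\in E}\prod_{v\in e}x_v$. Its adjacency tensor satisfies $\mathsf Ax^{k-1}=\nabla F(x)$. Hence, the dynamics of [5] with a set $S$ of control nodes are

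$$\dot x=\nabla F(x)+Bu, \tag{1}$$

where the columns of $B$ are the vectors $e_v$ with $v\in S$.

*Definition 1:* Let $\mathscr C$ be the smallest subspace that contains the columns of $B$ and is mapped into itself by $\nabla F$.

By polarization, $\mathscr C$ is the subspace $\mathscr C(\mathsf A,B)$ of [5].

*Theorem 1 ([5], [6]):* Let $F$ be a form of even degree. The system (1) can be steered between any two states in any positive time if and only if $\mathscr C=\mathbb R^n$.

In this case, we call $(\mathsf G,S)$ *controllable*. The MCN is the least size of such a set $S$. It is at least $k-1$, since $\nabla F$ vanishes on vectors supported on $k-2$ nodes.

*Definition 2:* The *energy* of an input is $\int|u|^2dt$. The *control energy* $\mathcal E(\mathsf G,S)$ is the supremum, over $|x|,|x'|\le1$, of the infimum of the energies of inputs that steer $x$ to $x'$ in time one.

If the absolute values of the coefficients of a form $F$ of degree $k$ sum to at most $N$, then

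$$\|\nabla^jF(x)\|\le k^jN|x|^{k-j},\qquad 0\le j\le3. \tag{2}$$

For a hypergraph, we may take $N=n^k$. We abbreviate $z^\top\nabla^2F(x)z$ to $\nabla^2F(x)[z]$.

### B. Polynomial Identity Testing

*Polynomial identity testing* (PIT) asks whether a division-free arithmetic circuit over the integers computes the zero polynomial. It belongs to $\mathsf{coRP}$, see [14]. A *straight-line program* is such a circuit with no variables and with the single constant $1$.

*Theorem 2 ([13], [14]):* PIT reduces, by a polynomial-time many-one reduction, to deciding whether a straight-line program outputs zero. If PIT belongs to $\mathsf{NP}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent has no arithmetic circuits of polynomial size.

## III. Nearly Uncontrollable Hypergraphs

Our goal is a hypergraph with a proper subspace that is invariant except for a leak proportional to a prescribed number $\delta$. The hypergraph will be controllable exactly when $\delta\ne0$.

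### A. Isometric Programs

Repeated cubing does not directly produce such a subspace. The gradient of $x_1^3x_3+x_2^3x_4$ sends the direction $(1,\epsilon)$ in the first pair of variables to $(1,\epsilon^3)$ in the second pair. However, it also sends back $(1,\epsilon^5)$, which is a new direction. Norm-preserving maps avoid this effect.

*Definition 3:* An *isometric program* is a sequence of homogeneous cubic maps $\varphi_j:\mathbb R^{p_j}\to\mathbb R^{p_{j+1}}$, $0\le j<m$, with $p_0=1$ and coefficients in $\{0,\pm\frac12,\pm1,\pm\frac32\}$, such that $|\varphi_j(y)|=|y|^3$ for all $y$. Its *states* are the unit vectors $\eta_0=1$ and $\eta_{j+1}=\varphi_j(\eta_j)$. Its *size* is $p_0+\dots+p_m$, and its *output* $\delta$ is the first coordinate of $\eta_m$.

Differentiating $|\varphi_j(y)|^2=|y|^6$ at $\eta_j$ gives

$$\varphi_j'(\eta_j)^\top\eta_{j+1}=3\eta_j, \tag{3}$$

where $\varphi_j'$ is the Jacobian. The following map is a version with rational coefficients of the recursion in [12]. We identify the quaternions $\mathbb H$ with $\mathbb R^4$.

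*Lemma 1:* Let $\nu=(3+\mathbf i+\mathbf j+\mathbf k)/2$. For a real vector $a$ and a quaternion vector $g$, the map

$$\varphi(a,g)=\big(a\otimes a\otimes a,\ (\nu|a|^2+|g|^2)\,g\big) \tag{4}$$

satisfies $|\varphi(a,g)|=|(a,g)|^3$.

*Proof:* Put $\alpha=|a|^2$ and $\beta=|g|^2$. Since $|\nu|^2=3$ and $\operatorname{Re}\nu=3/2$, we have $|\varphi|^2=\alpha^3+(3\alpha^2+3\alpha\beta+\beta^2)\beta=(\alpha+\beta)^3$. ∎

*Proposition 1:*

(i) For every $m\ge1$, there is an isometric program of size $5m+1$ with output $2^{-3^{m-1}}$.

(ii) A straight-line program can be converted in polynomial time into an isometric program, so that one output is zero if and only if the other is.

*Proof:* For (i), let $\varphi_0(y)=y^3(\frac12,\frac12,\frac12,\frac12,0)$, and let every later map be (4) on $\mathbb R\times\mathbb H$. Each later step cubes the first coordinate.

For (ii), write the program as $r_0=r_1=1$ and $r_{j+1}=r_u\circ r_v$, where $1\le u,v\le j$ and $\circ\in\{+,-,\times\}$. We maintain $\eta_j=(a,g)$ with $a=t(r_0,\dots,r_j)$ for some $t\ne0$. To start, take $\varphi_0(y)=y^3(\frac12,\frac12;\frac12,\frac12,0,0)$.

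In each later step, first apply (4). The coordinate $(0,0,i)$ of $a\otimes a\otimes a$ equals $t^3r_i$. The number $t^3r_{j+1}$ is the coordinate $(u,v,0)$, or the sum or difference of the coordinates $(u,0,0)$ and $(0,v,0)$. These positions are all distinct. For a difference, change the sign of the second coordinate.

Pad each selected coordinate, or selected pair, with zeros to length four. Multiply it by the orthogonal Hadamard matrix whose first row is $\frac12(1,1,1,1)$. The first entries of the results form the new vector $a=\frac12t^3(r_0,\dots,r_{j+1})$. Put all other coordinates into $g$, and pad its length to a multiple of four. These operations preserve the norm and give coefficients in the permitted set. After the last step, move the last entry of $a$ to the front. Step $j$ increases the dimension by $O(j^3)$, so the size is polynomial. ∎

Fix an isometric program and an integer $M$ at least as large as its size. Let $y=(y_0,\dots,y_m,\rho,\zeta)\in\mathbb R^p$, where $y_j\in\mathbb R^{p_j}$ and $\rho,\zeta\in\mathbb R^M$, so that $p\le3M$. Writing $y_{m,1}$ for the first coordinate of $y_m$, define

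$$P(y)=y_0^{k-4}\sum_{j=0}^{m-1}\langle\varphi_j(y_j),y_{j+1}\rangle+y_0^{k-3}\,y_{m,1}\langle\rho,\zeta\rangle .$$

We regard $\eta_j$ as a vector of $\mathbb R^p$ supported on $y_j$. Let $Y$ be the span of $\eta_0,\dots,\eta_m$ and the $\rho$-coordinates. At a point of $Y$ with $y_j=\alpha_j\eta_j$, and with $\alpha_{m+1}=0$, the identity (3) gives

$$\begin{aligned}\nabla_{y_j}P&=\alpha_0^{k-4}(\alpha_{j-1}^3+3\alpha_j^2\alpha_{j+1})\,\eta_j\quad(1\le j\le m),\\ \nabla_\zeta P&=\delta\,\alpha_0^{k-3}\alpha_m\,\rho.\end{aligned} \tag{5}$$

Thus, $\nabla_\zeta P$ is the only component of $\nabla P$ that leaves $Y$.

### B. Damping

We now modify $P$ so that its coefficients are nonnegative and, for $k\ge6$, the leak cannot be amplified.

*Lemma 2:* Suppose that $k\ge6$, and let $\theta=k^{-4}$. For vectors $w$ and $y$ of any dimensions, the form

$$D(w,y)=|w|^k-\theta|w|^{k-2}|y|^2+\theta|w|^2|y|^{k-2}-|y|^k$$

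satisfies $\nabla_w^2D\succeq c|(w,y)|^{k-2}I$ and $\nabla_y^2D\preceq-c|(w,y)|^{k-2}I$.

*Proof:* The least eigenvalue of $\nabla_w^2D$ is at least

$$k|w|^{k-2}-\theta k^2|w|^{k-4}|y|^2+2\theta|y|^{k-2}.$$

If $|w|\le|y|/k$, the subtracted term is at most $\theta|y|^{k-2}$, because $k\ge6$. Otherwise, it is at most $|w|^{k-2}$. In both cases, the expression is at least $\theta(|w|^{k-2}+|y|^{k-2})$. The second inequality follows since $D$ changes sign when $w$ and $y$ are exchanged. ∎

Let $\ell$ be an even integer, and divide the coordinates of $\xi\in\mathbb R^{p\ell^2}$ into $p$ *blocks* of size $\ell^2$. Let $h_i$ be a unit vector supported on block $i$, with half of its entries there equal to $1/\ell$ and half equal to $-1/\ell$. We identify $\mathbb R^p$ with the span of the $h_i$, and write $\xi=w+y$ with $y\in\mathbb R^p$ and $w\perp\mathbb R^p$.

The $M$ blocks that represent $\zeta$ are called *test blocks*. A monomial of degree $k$ is *reserved* if its variables lie in $k$ different blocks, at least $k-1$ of which are test blocks. Let $Q$ be obtained from $(\sum_t\xi_t)^k$ by deleting the reserved monomials, and set

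$$\Phi(\xi)=P(y)+\kappa D(w,y)+\kappa'Q(\xi). \tag{6}$$

The *damped case* means that $k\ge6$ and the program is that of Proposition 1(i). In all other cases, we take $\kappa=0$ and $\ell=2$.

*Lemma 3:* The integers $\kappa,\kappa',\ell$ can be chosen, depending only on $k$ and the case, so that the following hold.

(i) The coefficients of $\Phi$ lie in a finite set of nonnegative rationals that depends only on $k$, and no reserved monomial occurs.

(ii) The component of $\nabla\Phi(\xi)$ in $\mathbb R^p$ is $\nabla P(y)$ plus a scalar multiple of $y$.

(iii) In the damped case, $\nabla^2\Phi(\xi)$ is negative semidefinite on $\mathbb R^p$ and has nonnegative diagonal entries, for every $\xi$.

*Proof:* The form $Q$ depends only on the block sums, so it is constant along $\mathbb R^p$. Moreover, $\nabla_yD$ is parallel to $y$. This proves (ii).

Consider the damped case. Each term $\langle\varphi_j(y_j),y_{j+1}\rangle$ is one of two fixed quartics, and each $y_j$ occurs in at most two terms. The Hessian of their sum therefore has norm at most $C|y|^2$, independently of $m$. Euler's identity and the product rule then give $\|\nabla^2P(y)\|\le C|y|^{k-2}$.

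By Lemma 2, we can choose $\kappa$ so that the Hessian of $P+\kappa D$ is negative semidefinite on $\mathbb R^p$ and is at least $|\xi|^{k-2}I$ on its orthogonal complement. Its norm is at most $K|\xi|^{k-2}$, where $K$ depends only on $k$. The component of a coordinate vector $e_t$ in $\mathbb R^p$ has norm $1/\ell$. Hence,

$$\partial_t^2(P+\kappa D)\ge(1-\ell^{-2}-3K/\ell)\,|\xi|^{k-2}\ge0$$

for a sufficiently large $\ell$. Reserved monomials are square-free, so $\partial_t^2Q=k(k-1)(\sum_{t'}\xi_{t'})^{k-2}\ge0$. This proves (iii) for any $\kappa'\ge0$.

A coefficient of $P+\kappa D$ is determined by the restriction of this form to at most $k$ blocks, and there are only finitely many possible restrictions. No reserved monomial occurs, since $P$ has degree at most one in $\zeta$, and $D$ has even degree in every block. Every other monomial has coefficient at least one in $Q$. Thus, a sufficiently large $\kappa'$ gives (i). ∎

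### C. From Forms to Hypergraphs

We remove repeated variables by the classical polarization of a form, and then remove the weights. The added directions are not unstable as long as the diagonal of $\nabla^2\Phi$ is nonnegative.

*Lemma 4:* There is a hypergraph with one *cell* of $kq$ nodes for each variable $\xi_t$, whose form $F_0$ has the following properties. Let $\iota\xi$ be the vector equal to $\xi_t$ on cell $t$. Then

$$\nabla F_0(\iota\xi)=\frac{\lambda}{kq}\,\iota\nabla\Phi(\xi). \tag{7}$$

If the diagonal of $\nabla^2\Phi(\xi)$ is nonnegative and $z$ has zero sum on every cell, then for every $\xi'$,

$$\nabla^2F_0(\iota\xi)[\iota\xi'+z]\le\lambda\nabla^2\Phi(\xi)[\xi']. \tag{8}$$

Here $q$ and $\lambda>0$ depend only on $k$. Every hyperedge projects to a monomial of $\Phi$.

*Proof:* Introduce $k$ copies $(t,1),\dots,(t,k)$ of each variable. In each monomial of $\Phi$, replace $\xi_t^a$ by the average of all products of $a$ distinct copies. The resulting form is square-free, is symmetric in the copies of each variable, and equals $\Phi$ when the copies agree. By Lemma 3(i), after multiplication by a constant $N_0$, its coefficients $\omega_e$ are integers between $0$ and a constant $q$. Here $e$ ranges over the $k$-sets of copies.

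The nodes are the triples $(t,l,b)$ with $b\in\mathbb Z_q$. A set of $k$ nodes is a hyperedge if it projects onto a $k$-set $e$ of copies and the sum of its residues belongs to $\{0,\dots,\omega_e-1\}$ modulo $q$.

If $j\le2$ residues are prescribed, there are exactly $q^{k-1-j}\omega_e$ hyperedges over $e$. Taking $j=0$ gives $F_0(\iota\xi)=\lambda\Phi(\xi)$ with $\lambda=N_0q^{k-1}$. Taking $j=1$ shows that $\nabla F_0(\iota\xi)$ is constant on cells, which yields (7).

Taking $j=2$ shows that the Hessian entry at $(t,l,b)$ and $(t',l',b')$ is a number $H_{tt'}$ depending only on $t$ and $t'$, unless $(t,l)=(t',l')$, in which case it is zero. Moreover, $H_{tt}$ is a positive multiple of $\partial_t^2\Phi(\xi)$. The Hessian preserves the vectors that are constant on cells, so the cross term in (8) vanishes. Finally,

$$\nabla^2F_0(\iota\xi)[z]=-\sum_{t,l}H_{tt}\Big(\sum_bz_{(t,l,b)}\Big)^2\le0.\qquad∎$$

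### D. Controllability of the Construction

*Proposition 2:* Consider an isometric program with output $\delta$ and size at most $M$, where $M\ge C$. Let $r\ge1$ and $n\ge CrM$. In time polynomial in $n$, one can construct a hypergraph $\mathsf G$ with $n$ nodes, $r$ disjoint node sets called *cores*, and a set $S_0$ of $k-1$ nodes outside the cores, with the following properties.

For each core, there is a subspace $W$ of codimension at least $M$ that contains $e_v$ for every node $v$ outside that core. If $\Pi$ is the orthogonal projection onto $W^\perp$, then:

(i) $|\Pi\nabla F(x)|\le C|\delta||x|^{k-1}$ for all $x\in W$;

(ii) in the damped case, $\nabla^2F(x)[z]\le0$ for all $x\in W$ and $z\in W^\perp$;

(iii) $(\mathsf G,S_0)$ is controllable if and only if $\delta\ne0$.

*Proof:* Take $r$ copies of the hypergraph in Lemma 4 as cores. Arrange the remaining nodes in a hyperchain, whose hyperedges are the sets of $k$ consecutive nodes. Let $S_0$ consist of its first $k-1$ nodes. We add two families of hyperedges for each core.

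*Input hyperedges.* Let $\mathcal B$ consist of the vectors $e_t+e_{t'}$, where $t$ and $t'$ lie in one block $i$ and have opposite signs in $h_i$, together with the vectors $e_t$ in the blocks representing $y_0$ and $\rho$. These $O(M)$ vectors have entries in $\{0,1\}$. Their span is the sum of $(\mathbb R^p)^\perp$, the line through $\eta_0$, and the $\rho$-coordinates.

To each $b\in\mathcal B$, assign a set $T_b$ of $k-1$ chain nodes spaced two apart, using disjoint sets for all vectors and cores. No $T_b$ is contained in a chain hyperedge. Add the hyperedges $T_b\cup\{v\}$ for all $v$ in the support of $\iota b$. They contribute $\langle\iota b,x\rangle\prod_{j\in T_b}x_j$ to $F$.

*Output hyperedges.* Let $\sigma_i$ be the indicator vector of the nodes over block $i$, and let $d_i=\ell\,\iota h_i$, which assigns a sign to each of these nodes. For each core node $v$, lying over block $i(v)$, choose a set $I_v$ of $k-1$ test blocks other than $i(v)$. We require the sets $I_v$ to be distinct, and also the sets $I_v\cup\{i(v)\}$. A greedy choice succeeds for large $M$, since there are $O(M)$ nodes, each node has at least $\binom{M-1}{k-1}$ options, and each earlier choice excludes at most two options.

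For every selection of one node over each block of $I_v$, consider the product of their signs. If it is positive, complete the selection to a hyperedge with $v$. If it is negative, complete it with each of the other nodes over block $i(v)$. These hyperedges are distinct, and they are new because they project to reserved monomials. For each $v$, they contribute

$$\frac12\langle\sigma_{i(v)},x\rangle\prod_{i\in I_v}\langle\sigma_i,x\rangle+\frac12\langle2e_v-\sigma_{i(v)},x\rangle\prod_{i\in I_v}\langle d_i,x\rangle. \tag{9}$$

*The subspace.* Fix a core. Let $W$ consist of the vectors whose restriction to this core is $\iota(w+y)$ with $w\perp\mathbb R^p$ and $y\in Y$. It contains every $\iota b$ and every $\sigma_i$, and it is orthogonal to the $M$ vectors $d_i$ of the test blocks.

At a point of $W$, the second term of (9) has $k-1\ge3$ vanishing factors, so its gradient and Hessian vanish. Apart from these terms and the form $F_0$ of the fixed core, every term of $F$ is a product of linear forms $\langle a,x\rangle$ with $a\in W$. Such a term has its gradient in $W$, and its Hessian vanishes on $W^\perp$.

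It remains to consider $F_0$. Property (i) follows from (5), (7) and Lemma 3(ii). Every vector of $W^\perp$ has the form $\iota\xi'+z$, where $\xi'\in\mathbb R^p$ and $z$ has zero cell sums. Thus, (ii) follows from (8) and Lemma 3(iii).

*Controllability.* If $\delta=0$, then $\mathscr C\subseteq W$ by (i). Suppose that $\delta\ne0$. At the indicator vector of a $(k-1)$-set $T$, the gradient of $F$ is the sum of the $e_v$ for which $T\cup\{v\}$ is a hyperedge. Applying this to consecutive chain nodes shows inductively that $\mathscr C$ contains all chain coordinates. Applying it to $T_b$ shows that $\iota b\in\mathscr C$ for every $b\in\mathcal B$. In particular, every $\sigma_i$ belongs to $\mathscr C$.

Now work in any one core. If $y\in Y$ and $\iota y\in\mathscr C$, then (7), (9) and Lemma 3(ii) imply $\iota\nabla P(y)\in\mathscr C$. By (5), the choice $y=\eta_0+\dots+\eta_j$ yields $\iota\eta_{j+1}\in\mathscr C$ for $j<m$. Hence, $\iota Y\subseteq\mathscr C$. Taking $\alpha_0=\alpha_m=1$ and $\rho$ equal to a coordinate vector, we obtain $d_i\in\mathscr C$ for every test block.

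Finally, let $x=\sum_{i\in I_v}d_i$. The gradient of $P$ vanishes on vectors supported on $\zeta$. Also, $\prod_{i\in I_{v'}}\langle d_i,x\rangle$ is nonzero only for $v'=v$. Consequently, $\nabla F(x)$ is a nonzero multiple of $e_v$ plus vectors already known to lie in $\mathscr C$. Thus, $e_v\in\mathscr C$ for every core node. ∎

## IV. Control Energy

### A. Lower Bound

Solutions of (1) can blow up without any input. However, the gradient structure prevents a trajectory with moderate energy and duration from making a very large excursion and then returning.

*Lemma 5:* Let $F$ be a form of degree $k$ satisfying (2) with $N\ge1$. Let $\Lambda\ge(2k)^kN$ and $\epsilon=\Lambda^{-2k-4}$. Suppose that a subspace $W$ contains the columns of $B$, and that

$$|\Pi\nabla F(x)|\le\epsilon|x|^{k-1},\qquad\nabla^2F(x)[z]\le0$$

for all $x\in W$ and $z\in W^\perp$, where $\Pi$ projects onto $W^\perp$. Then every state in the unit ball that is reachable from the origin in time $T\le\Lambda$ with energy at most $\Lambda$ lies within $1/\Lambda$ of $W$.

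*Proof:* Integrating $|u|^2=|\dot x-\nabla F(x)|^2$ gives

$$\int_0^T\big(|\dot x|^2+|\nabla F(x)|^2\big)dt=\int_0^T|u|^2dt+2F(x(T))\le2\Lambda .$$

By the Cauchy–Schwarz inequality, $|x(t)|\le2\Lambda$ throughout.

Put $z=\Pi x$, so that $\dot z=\Pi\nabla F(x)$. Expand $\nabla F$ about $x-z\in W$. The Hessian term is nonpositive, and (2) bounds the remainder, so

$$\langle z,\dot z\rangle\le\epsilon(2\Lambda)^{k-1}|z|+k^3N(2\Lambda)^{k-3}|z|^3 .$$

Therefore, $\frac d{dt}|z|\le\Lambda^k(\epsilon+|z|^2)$ almost everywhere. As long as $|z|\le\sqrt\epsilon$, this gives $|z(t)|\le2\Lambda^{k+1}\epsilon<\sqrt\epsilon$. Hence, $|z|$ never reaches $\sqrt\epsilon$, which is less than $1/\Lambda$. ∎

*Theorem 3:* Suppose that $k\ge6$ is even, $n$ is sufficiently large, and $k-1\le s\le n/\log n$. Let $\Lambda=2^{2^{cn/s}}$. There is a hypergraph $\mathsf G$ with $n$ nodes and MCN $k-1$ such that the following holds for every set $S$ of at most $s$ control nodes.

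All states in the unit ball that are reachable from the origin in time at most $\Lambda$ with energy at most $\Lambda$ lie within $1/\Lambda$ of one proper subspace. In particular, $\mathcal E(\mathsf G,S)\ge\Lambda$.

*Proof:* Apply Proposition 2 in the damped case, with $r=s+1$, $m=\lfloor c_1n/s\rfloor$ and $M=5m+1$, where $c_1$ is small enough that $n\ge CrM$. Since $\delta=2^{-3^{m-1}}\ne0$, the MCN is $k-1$.

Any set $S$ of at most $s$ nodes misses some core. The subspace $W$ of this core then contains the columns of $B$. For a sufficiently small $c$, we have $C\delta\le\Lambda^{-2k-4}$. Since $n/s\ge\log n$, we also have $\Lambda\ge(2kn)^k$ for large $n$. Thus, Lemma 5 applies. A unit vector in $W^\perp$ gives the bound on $\mathcal E$. ∎

### B. Upper Bound

We next make the saturation argument of [6] quantitative. The underlying maneuver of jumping, drifting and jumping back is standard, see also [15].

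*Lemma 6:* For every hypergraph and every nonempty $S$, there are $R_0\le2^{2^{Cn}}$ and a basis $v_1,v_2,\dots$ of $\mathscr C$ with the following properties. The first $|S|$ vectors are the columns of $B$. Every later vector is $v_j=\nabla F(w_j)$ for some $w_j\in V_{j-1}$, where $V_j=\operatorname{span}(v_1,\dots,v_j)$. Moreover, $|v_j|,|w_j|\le R_0$, and the coordinates of any $v\in\mathscr C$ in this basis are at most $R_0|v|$ in absolute value.

*Proof:* If $V_{j-1}\ne\mathscr C$, then $\nabla F(\sum_{i<j}t_iv_i)$ is a nonzero polynomial map of degree $k-1$ modulo $V_{j-1}$. It is therefore nonzero at some point with all $t_i\in\{0,\dots,k-1\}$. This point defines $w_j$.

All vectors obtained are integral. By (2), the numbers $L_j=\max_{i\le j}\log|v_i|$ satisfy $L_j\le(k-1)L_{j-1}+C\log n$, so $L_j\le2^{Cn}$. The Gram determinant of the basis is a positive integer. Hence, the distance from any basis vector to the span of the others is at least $\prod_i|v_i|^{-1}$, which bounds the coordinates. ∎

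*Theorem 4:* Suppose that $k\ge4$ is even. If $(\mathsf G,S)$ is controllable and has $n$ nodes, then $\mathcal E(\mathsf G,S)\le2^{2^{Cn}}$.

*Proof:* Write $f=\nabla F$, and enlarge $R_0$ so that $R_0\ge3^kk^2n^k$. We prove the following claim by induction on $j\ge|S|$.

*Claim.* For every $R\ge R_0$, there are inputs $u_v$, indexed by $v\in V_j$ with $|v|\le R$, which have a common duration at most $1/R$ and depend continuously on $v$ in the supremum norm. They satisfy $|u_v|\le R^{(k+10)^j}$, and $u_v$ takes every $x$ with $|x|\le R$ to within $1/R$ of $x+v$.

For $j=|S|$, use $Bu=R^{k+3}v$ for time $R^{-k-3}$. While the state has norm at most $3R$, the total displacement due to the drift is at most $R^{-2}$ by (2). Thus, the state stays in this ball, and the claim holds.

For the inductive step, write $v=v'+\alpha v_j$ with $v'\in V_{j-1}$. Then $|\alpha|\le R^2$ and $|v'|\le2R^3$. Set

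$$b=k+9,\qquad t_0=R^{2-(k-1)(b-1)},\qquad a=(\alpha/t_0)^{1/(k-1)}w_j .$$

The real root is defined and continuous because $k-1$ is odd. We have $a\in V_{j-1}$, $|a|\le R^b$ and $t_0f(a)=\alpha v_j$. Use the induction hypothesis with $R'=R^{k+10}$. Apply the input for $a$, then the zero input for time $t_0$, and then the input for $v'-a$.

During the middle phase, write the state as $a+z(t)$, so that $|z(0)-x|\le1/R'$. While $|z|\le R^4$, the bound (2) gives

$$|z(t)-z(0)-tf(a)|\le t_0\,R\,(2R^b)^{k-2}R^4\le R^{k+7-b}=R^{-2}.$$

It follows that $|z|\le R^3+R+2<R^4$ throughout this phase. The last phase therefore starts in the ball of radius $R'$, and $|v'-a|\le R'$. The total error is at most $2/R'+R^{-2}\le1/R$, and the total duration is at most $2/R'+t_0\le1/R$. The amplitude bound and continuity are inherited, which proves the claim.

Now take $j=n$ and $R=R_0$, and let $|x|,|x'|\le1$. Denote by $\chi(v)$ the state reached from $x$ under $u_v$. The continuous map $v\mapsto v+x'-\chi(v)$ sends the ball of radius three into itself. By Brouwer's theorem, $\chi(v)=x'$ for some $v$.

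To obtain duration exactly one, steer $x$ to the origin in this way, wait there, and then steer to $x'$. The energy is at most $R_0^{2(k+10)^n}\le2^{2^{Cn}}$. ∎

*Corollary 1:* For every fixed even $k\ge6$, the maximum of $\mathcal E(\mathsf G,S)$ over controllable pairs with $n$ nodes is $2^{2^{\Theta(n)}}$. The same holds if, for each $\mathsf G$, the set $S$ is chosen to have the least control energy among the minimum control sets.

*Proof:* Combine Theorem 4 with Theorem 3 for $s=k-1$. ∎

*Remark:* For a controllable graph with adjacency matrix $A$, Cramer's rule gives matrices $K_j$ of norm at most $2^{n^{O(1)}}$ with $\sum_{j<n}A^jBK_j=I$. Let $\psi$ be the multiple of $t^n(1-t)^n$ with integral one. Integration by parts shows that the classical input $\sum_jK_j\frac{d^j}{dt^j}[\psi(t)e^{A(t-1)}(x'-e^Ax)]$ steers $x$ to $x'$, see [16]. Hence, the control energy for $k=2$ is at most $2^{n^{O(1)}}$.

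## V. Testing Controllability

### A. Numerical Tolerance

Algorithm 1 of [5] starts from $U_0=B$ and performs $n$ iterations. In iteration $j$, it forms a matrix $X_j$ from the columns of $U_j$ and all vectors $\mathsf Aa_1\cdots a_{k-1}$, where the $a_i$ range over these columns. The matrix $U_{j+1}$ consists of the left singular vectors of $X_j$ with nonzero singular values. In practice, "nonzero" means at least some *tolerance* $\tau>0$. We analyze this version and assume that all arithmetic is exact.

*Theorem 5:* Suppose that $k\ge4$ is even and $n$ is sufficiently large.

(i) There is a controllable pair with $n$ nodes and $k-1$ control nodes for which the algorithm returns rank at most $(1-c)n$ for every $\tau\ge2^{-2^{cn}}$.

(ii) If $\tau\le2^{-2^{Cn}}$, the algorithm returns the correct rank for every pair with $n$ nodes.

*Proof:* For (i), apply Proposition 2 to the program of Proposition 1(i), with $r=1$, $m=\lfloor c_1n\rfloor$ and $M=5m+1$. Use the control set $S_0$, and put $\beta_j=\|\Pi U_j\|$, so that $\beta_0=0$.

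By polarization, $|\Pi\mathsf Aa_1\cdots a_{k-1}|\le C\delta$ for vectors $a_i\in W$ of norm at most one. Replacing the columns of $U_j$ by their projections onto $W$ gives $\|\Pi X_j\|\le n^C(\delta+\beta_j)$. Since $U_{j+1}$ is the product of $X_j$ and a matrix of norm at most $1/\tau$, we obtain

$$\beta_{j+1}\le n^C(\delta+\beta_j)/\tau,\qquad\text{and hence}\qquad\beta_n\le(1+n^C/\tau)^n\delta .$$

For a sufficiently small $c$, the last quantity is less than one. The column space of $U_n$ then meets $W^\perp$ only at zero, so its dimension is at most $\dim W\le n-M$.

For (ii), consider the run that retains all nonzero singular values. The tensor $(k-1)!\,\mathsf A$ is integral. By the growth estimate in Lemma 6, the column space of each $U_j$ has an integer basis with entries at most $2^{2^{Cn}}$. Thus, $U_jU_j^\top$ is rational, with a common denominator of at most doubly exponential size. If $\mathbf A$ is the unfolding of $\mathsf A$, then

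$$X_jX_j^\top=U_jU_j^\top+\mathbf A\,(U_jU_j^\top)^{\otimes(k-1)}\mathbf A^\top .$$

Consequently, $NX_jX_j^\top$ is an integer matrix of norm at most $Nn^C$, for some positive integer $N\le2^{2^{Cn}}$. The product of its nonzero eigenvalues is a positive integer, so each is at least $(Nn^C)^{-n}$. After enlarging $C$, no nonzero singular value is discarded. ∎

### B. Exact Complexity

*Theorem 6:* Suppose that $k\ge4$ is even and fixed. Deciding whether a given pair $(\mathsf G,S)$ is uncontrollable is equivalent to PIT under polynomial-time many-one reductions. This remains true when $|S|=k-1$.

*Proof:* Theorem 2, Proposition 1(ii) and Proposition 2 with $r=1$ convert an arithmetic circuit into a pair $(\mathsf G,S_0)$ that is uncontrollable exactly when the circuit computes zero.

Conversely, given $(\mathsf G,S)$, define vectors of polynomials in independent variables by

$$g_j=\sum_{v\in S}a_{jv}e_v+\nabla F\Big(\sum_{i<j}b_{ji}g_i\Big),\qquad j=1,\dots,n .$$

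Every specialization of $g_j$ lies in $\mathscr C$. If $\mathscr C=\mathbb R^n$, then the basis of Lemma 6 is a specialization of $g_1,\dots,g_n$. Hence, the pair is uncontrollable exactly when $\det[g_1\ \cdots\ g_n]$ is the zero polynomial. The recursion and the division-free determinant algorithm of [17] give a circuit of polynomial size for this polynomial. ∎

*Corollary 2:* For fixed even $k\ge4$, controllability can be decided in randomized polynomial time. If it can be decided in deterministic polynomial time, or even if uncontrollability belongs to $\mathsf{NP}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent has no arithmetic circuits of polynomial size.

*Proof:* This follows from Theorems 2 and 6, since PIT belongs to $\mathsf{coRP}$. ∎

## VI. Discussion

Theorem 3 limits what the MCN can say about the effort of control. For even $k\ge6$, a hypergraph can have the same MCN as a hyperchain, and still require energy $2^{2^{c\sqrt n}}$ after $\lfloor\sqrt n\rfloor$ control nodes have been placed optimally. These are worst-case statements. The constants in the construction are large, and we make no claim about the biological hypergraphs studied in [5]. We have also not shown that the dependence on $s$ in Theorem 3 is optimal when $s$ grows.

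Our energy lower bound does not cover $k=4$, because the two middle terms in Lemma 2 then cancel. It does hold if an explicit damping term is allowed. Take the 4-uniform hypergraph of Theorem 5(i), and replace $F$ by $F-4n^4|x|^4$. The added drift is parallel to $x$, so neither $\mathscr C$ nor the leak changes. By (2), the Hessian at points of $W$ becomes negative semidefinite on $W^\perp$, and Lemma 5 gives energy at least $2^{2^{cn}}$. However, this form no longer comes from the adjacency tensor of a uniform hypergraph.

## VII. Conclusion

In this paper, we determined how far the Kalman-rank-like condition can be strengthened to a quantitative guarantee. For even $k\ge6$, the best general bound on the control energy is doubly exponential in the number of nodes. For even $k\ge4$, the same is true of the inverse tolerance of the SVD test, and the exact test is equivalent to polynomial identity testing. The main remaining question is whether the worst-case energy of 4-uniform hypergraphs is also doubly exponential.
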